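# THE EXACT COST OF SMOOTHING ONE CHOLESKY COMPONENT WHEN THE OTHERS ARE ARBITRARY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen and Leng (2015) estimate a conditional covariance matrix by smoothing the components of its modified Cholesky decomposition with different bandwidths, assuming that every component has two derivatives. We determine what is possible when only the component of interest is smooth and the others are merely bounded and measurable. For centered Gaussian responses of fixed dimension, the usual polynomial rate survives, but the sample size is effectively divided by a factor of exact order $(\log n)^{d/2}$, where $d\ge1$ is the number of other autoregressive coefficients in the same row. When the eigenvalues of the covariance of the corresponding regressors lie in a known interval, we also find the sharp minimax constant, for confidence intervals for a second-order smooth component and for the mean squared error of a constant one. It involves a complete elliptic integral determined by the ratio of the endpoints of that interval.

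*Key words and phrases:* Conditional covariance matrix, incidental parameters, local linear estimator, minimax constant, modified Cholesky decomposition.

## 1. Introduction

The parts of a covariance matrix need not vary with a covariate at the same speed. The kernel estimator of Yin et al. (2010) cannot exploit this, because it needs a common bandwidth to be positive definite. Chen and Leng (2015) removed that restriction by smoothing the autoregressive coefficients and innovation variances of the modified Cholesky decomposition (Pourahmadi (1999)). Their Theorems 1 and 2 give each component the rate $n^{-2/5}$, provided all components are twice continuously differentiable. We ask how far this separation of the components can be pushed: how well can one of them be estimated if no smoothness is assumed of the others?

Earlier work on unequal smoothness requires some regularity of the nuisance functions. Fan and Zhang (1999) treated varying coefficients with two and four derivatives. For variance estimation with a rough mean, the exponent of the optimal rate tends to zero with the smoothness of the mean (Wang et al. (2008); Shen et al. (2020); Aronow and Lopatto (2026)). Higher-order orthogonal estimating equations tolerate slowly converging nuisance estimates, but these estimates must still converge (Mackey, Syrgkanis, and Zadik (2018); Jin, Mackey, and Syrgkanis (2025); Bonhomme, Jochmans, and Weidner (2026)).

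Without smoothness, every observation has its own nuisance parameter, as in Neyman and Scott (1948). Efficiency is then governed by a mixture model (Strasser (1996)), whose information can be zero (Ishwaran (1999)). An information bound of zero leaves the rate undetermined. In panels with correlated random coefficients, Graham and Powell (2012) used observations with nearly singular regressors, at a polynomial cost in the rate. We borrow this idea, and show that in the Gaussian Cholesky model its cost is only logarithmic.

Specifically, suppose the responses are centered Gaussian and the components are bounded. Let the row of the target contain $d\ge1$ other coefficients, and let the eigenvalues of the covariance of their regressors lie in a known interval with endpoint ratio $\kappa>1$. If $n^{-r}$ is the usual rate for the target, then in the minimax problems of Theorems 1 and 2 below, the variance found by Chen and Leng must be multiplied by

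$$
\Xi_n=\frac{\{c(\kappa)\,r\log n\}^{d/2}}{\Gamma(d/2+1)},\qquad c(\kappa)=\frac{2\kappa-1}{2\,\mathbf K\{1/(2\kappa-1)\}}, \tag{1.1}
$$

and by no more. Here $\mathbf K(k)=\int_0^1\{(1-x^2)(1-k^2x^2)\}^{-1/2}dx$. We know of no earlier determination of either the rate or the constant for this problem.

Several ingredients come from elsewhere. Logarithmic factors are familiar in estimating analytic densities and normal mixtures (Golubev and Levit (1996); Kim (2014)). Convex duality has been combined with complex analysis to prove lower bounds by Polyanskiy and Wu (2019). Our rational functions are those of Zolotarev's extremal problem (see Beckermann and Townsend (2017)). The smoothing weights are due to Sacks and Ylvisaker (1978), and the confidence interval criterion is in the spirit of Donoho (1994) and Armstrong and Kolesár (2018).

Section 2 constructs the estimators and Section 3 states the results. Section 4 discusses their limits. Five lemmas and the proofs of the theorems are in the Supplementary Material, which follows the references.

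## 2. Estimation of a Single Component

Let $(Y_i,U_i)$, $i=1,\ldots,n$, be a random sample from $(Y,U)$, where $U\in[0,1]^q$, $Y=(y_1,\ldots,y_p)^T$ and $Y|U\sim\mathcal N(0,\Sigma(U))$. Row $j$ of the modified Cholesky decomposition is the regression

$$
y_j=\sum_{l<j}\phi_{jl}(U)y_l+\sigma_j(U)\epsilon_j,
$$

where $\epsilon_j$ is standard normal and independent of $(U,y_1,\ldots,y_{j-1})$. The target $\theta(\cdot)$ is of one of two types.

* **(V)** $\theta=\sigma_j^2$. Put $w=(y_1,\ldots,y_{j-1})^T$ and $d=j-1$.
* **(C)** $\theta=\phi_{jl}$. Let $w$ collect the predecessors of $y_j$ other than $y_l$, and put $d=j-2$ and $\rho^2(u)=\mathrm{var}(y_l|w,U=u)$. Let $\rho_-^2>0$ be a lower bound for $\rho^2$.

We take $d\ge1$ and write $\gamma=d/2$. After rescaling $w$, the eigenvalue bounds read $\kappa^{-1}I\le\mathrm{var}(w|U)\le I$.

The other coefficients in row $j$ have no effect when $w=0$. We therefore seek a weight $\Lambda(w)$ with mean of order one, such that $E\{\Lambda(w)ww^T\}$ nearly vanishes for every admissible covariance of $w$.

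Fix $\tau\in(0,1/2)$ and put $s_1=1-\tau$, $s_2=\kappa-\tau$. On $[s_1,s_2]$ define the measure

$$
d\nu(t)=\{(t^2-s_1^2)(s_2^2-t^2)\}^{-1/2}dt. \tag{2.1}
$$

For $i=1,\ldots,N$, let $a_i$ be the $(i-1/2)/N$ quantile of the normalized $\nu$, and set

$$
S=2\sum_{i=1}^Na_i,\qquad B(z)=\prod_{i=1}^N\frac{z-a_i}{z+a_i},\qquad H(z)=\frac{B(z)}{(z+s_2)^{\gamma+1}}.
$$

With $\eta$ the inverse Laplace transform of $H$, our weight is

$$
\Lambda(w)=S^\gamma e^{\tau x}x^{-\gamma}\eta(x),\qquad x=|w|^2/2. \tag{2.2}
$$

We shall take $\tau$ close to $1/2$ and $N$ of order $\log n$. Define

$$
(X,Z)=\Lambda(w)\,(y_j^2,\ 1)\ \text{ in case (V)},\qquad (X,Z)=\rho_-^{-2}\Lambda(w)\,(y_ly_j,\ y_l^2)\ \text{ in case (C)}.
$$

Then $X-\theta(U)Z$ is nearly centered given $U$, whatever the other components are. A constant target is estimated by

$$
\hat\theta=\sum_{i=1}^n X_i\Big/\sum_{i=1}^n Z_i, \tag{2.3}
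$$

truncated to its known range.

For a smooth target at a point $u_0$, put $t_i=(U_i-u_0)/h$. The function $E(Z|U=u)$ can be rough, so a symmetric kernel does not remove the linear part of $\theta$. We use instead the tilted weights

$$
W_c(t)=\mathrm{sign}(1+c^Tt)\,\big(|1+c^Tt|-|t|^2\big)_+,\qquad c\in\mathbb R^q.
$$

Let $n_1=\lfloor n/\log n\rfloor$, and let $\hat c$ minimize $|\sum_{i\le n_1}W_c(t_i)t_iZ_i|$ over $|c|\le C_0$, for a large constant $C_0$. The estimator is

$$
\hat\theta(u_0)=\sum_{i>n_1}W_{\hat c}(t_i)X_i\Big/\sum_{i>n_1}W_{\hat c}(t_i)Z_i. \tag{2.4}
$$

Neither (2.3) nor (2.4) uses an estimate of any other component.

## 3. Asymptotic Results

The dimensions, the design density and all constants below are fixed, and estimators may depend on them.

**Regularity conditions.**

(a) $U$ has a continuous positive density $f$ on $[0,1]^q$, and $u_0$ is an interior point.

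(b) $Y|U\sim\mathcal N(0,\Sigma(U))$, where $\Sigma(\cdot)$ is measurable and positive definite.

(c) For all $u$, $\kappa^{-1}I\le\mathrm{var}(w|U=u)\le I$, where $\kappa>1$ and $d\ge1$.

(d) For all $u$, the coefficients in row $j$ lie in $[-M,M]$ and $\sigma_j^2(u)\in[\sigma_-^2,\sigma_+^2]$, where $M>0$ and $0<\sigma_-<\sigma_+$. In case (C), the coefficients of the regression of $y_l$ on $w$ also lie in $[-M,M]$, and $\rho^2(u)\in[\rho_-^2,\rho_+^2]$, where $0<\rho_-\le\rho_+$.

Put $v=2\sigma_+^4$ in case (V) and $v=\sigma_+^2/\rho_-^2$ in case (C). These are the largest values over the class of the variance factors $2\sigma_j^4$ and $\sigma_j^2/\rho^2$ that follow from Theorems 2 and 1 of Chen and Leng (2015).

Fix $\alpha\in(0,1/2)$ and let $z_\alpha$ be the upper $\alpha$ quantile of the standard normal law. Given a class of models, let $R_n$ be the infimum of all $x>0$ for which some estimator $\tilde\theta$ satisfies

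$$
P\{\tilde\theta-\theta(u_0)>x\}\le\alpha\quad\text{and}\quad P\{\tilde\theta-\theta(u_0)<-x\}\le\alpha
$$

throughout the class. Thus $R_n$ is the optimal half-length of a fixed-length confidence interval with error at most $\alpha$ on each side. The first result concerns the second-order class used by Fan (1993).

**Theorem 1.** *Consider all models satisfying* (a)–(d) *in which, for some $\theta_1$ with $|\theta_1|\le M$,*

$$
|\theta(u)-\theta(u_0)-\theta_1^T(u-u_0)|\le L|u-u_0|^2\quad\text{for all }u.
$$

*Take $r=2/(4+q)$ in* (1.1) *and let $k_q=\int(1-|t|^2)_+^2dt$. Then*

$$
R_n=\{1+o(1)\}Lh_n^2,\qquad h_n=\Big\{\frac{z_\alpha^2\,v\,\Xi_n}{L^2k_qf(u_0)\,n}\Big\}^{1/(4+q)}.
$$

*For each $\varepsilon>0$, the estimator* (2.4) *with $h=h_n$ and suitable $\tau,N,C_0$ attains the half-length $(1+\varepsilon)Lh_n^2$ for all large $n$.*

**Theorem 2.** *Consider all models satisfying* (a)–(d) *in which $\theta$ is constant, and take $r=1/2$ in* (1.1). *Then*

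$$
\inf_{\tilde\theta}\,\sup E(\tilde\theta-\theta)^2=\{1+o(1)\}\frac{v\,\Xi_n}{n}.
$$

*For each $\varepsilon>0$, the estimator* (2.3) *with suitable $\tau,N$ is within a factor $1+\varepsilon$ of this risk for all large $n$.*

**Theorem 3.** *Let $s>0$. Consider all models satisfying* (a)–(d) *in which the derivatives of $\theta$ of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $L$. Then*

$$
R_n\asymp\Big\{\frac{(\log n)^{d/2}}{n}\Big\}^{s/(2s+q)}.
$$

**Remark 1.** In the setting $q=1$ of Chen and Leng, the optimal rate is $n^{-2/5}(\log n)^{(j-1)/5}$ for $\sigma_j^2$ when $j\ge2$, and $n^{-2/5}(\log n)^{(j-2)/5}$ for $\phi_{jl}$ when $j\ge3$. The lower bounds are not caused by discontinuities: the piecewise constant nuisance functions in Lemma 4 can be mollified with an arbitrarily small change in the law of the sample. Thus no estimator has the rate $n^{-2/5}$ uniformly over smooth nuisance functions whose derivatives are unrestricted.

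**Remark 2.** The constant in (1.1) satisfies $c(\kappa)\sim2\kappa/\pi$ as $\kappa\to\infty$, and $c(\kappa)\sim1/\log\{4/(\kappa-1)\}$ as $\kappa\downarrow1$. For example, $c(2)\approx0.93$ and $c(10)\approx6.04$. The leading term depends on the uncertainty about the covariance of the regressors, and not on the bound $M$ for the rough coefficients.

**Remark 3.** An unknown smooth mean does not change the results. Suppose the class of means contains zero, and that a subsample of size $o(n)$ estimates the mean with supremum error at most $n^{-b}$, where $b>r/2$, with probability tending to one uniformly. For a bounded $C^2$ class of means, this holds in the setting of Theorem 1. Then Theorem 1, and Theorem 3 with $r=s/(2s+q)$, remain valid. This is verified after the proof of Lemma 2.

## 4. Discussion

In the bounded Gaussian model, the components of the modified Cholesky decomposition can be treated separately in a strong sense. Each keeps its own polynomial rate even when the others cannot be estimated at all, and the remaining cost is the factor (1.1).

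Normality is used substantially, since the weight (2.2) relies on the form of the density of $w$. We have not treated adaptation to $\kappa$ or $s$, or dimensions that grow with $n$. The expansions are in powers of $\log n$, so the limits may be approached slowly, and we make no claim about finite-sample performance.

## Supplementary Material

Constants $C$ and order symbols are uniform over the class. Write

$$
\Xi(A)=\frac{\{c(\kappa)\log A\}^\gamma}{\Gamma(\gamma+1)},
$$

so that $\Xi_n=\Xi(n^r)$. Let $\psi=X-\theta(U)Z$.

### S1. Lemmas

**Lemma 1.** *For any $0<s_1<s_2$, define $\nu$ by* (2.1) *and let $V(z)=\int\log|(z+t)/(z-t)|\,d\nu(t)$. Then $V$ is bounded and continuous on $\mathrm{Re}\,z\ge0$, harmonic off $[s_1,s_2]$, and zero on the imaginary axis. Moreover,*

$$
\int2t\,d\nu=\pi,\qquad V=\frac{\pi\mathbf K(s_1/s_2)}{s_2}\ \text{ on }[s_1,s_2],\qquad V(z)\ge\frac{\pi z}{s_1s_2}\ \text{ for }0\le z\le s_1.
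$$

*Proof.* The density of $\nu$ is in $L^{3/2}$, which gives continuity, and $V$ vanishes at infinity. Harmonicity and the values on the imaginary axis are immediate. The substitution $x=t^2$ turns $2t\,d\nu$ into the arcsine measure of mass $\pi$ on $[s_1^2,s_2^2]$. Hence $V$ is locally the real part of an analytic function with derivative

$$
\int\frac{2t\,d\nu(t)}{t^2-z^2}=\frac{\pi}{\{(s_1^2-z^2)(s_2^2-z^2)\}^{1/2}}.
$$

The boundary values of this derivative on $(s_1,s_2)$ are purely imaginary, so $V$ is constant there. Integrating from $0$ along the real axis gives the remaining claims. ∎

**Lemma 2.** *Assume* (b)–(d) *and let $\varepsilon>0$. There are $\tau\in(0,1/2)$, $\delta>0$ and $N=N(A)\asymp\log A$ such that, for large $A$,*

$$
|E(\psi|U)|\le C/A,\qquad 1-o(1)\le E(Z|U)\le C,
$$

$$
E(\psi^2|U)\le(1+\varepsilon)\,v\,\Xi(A)\,E(Z|U),\qquad E(|X|^{2+\delta}+|Z|^{2+\delta}\,|\,U)\le(\log A)^C.
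$$

*Proof. Step 1: choice of $N$.* The empirical measure of the $a_i$ converges weakly to $\nu/|\nu|$, where $|\nu|$ is the total mass. So $S/N\to\pi/|\nu|$.

Truncate the kernel $\log|(s-t)/(s+t)|$ from below at a fixed level. Its empirical averages in $t$ then converge uniformly in $s\in[s_1,s_2]$. Let the level decrease to $-\infty$, and use Dini's theorem and Lemma 1. This gives

$$
\max_{[s_1,s_2]}|B|\le\exp\big[-\{1-o(1)\}\,S\,\mathbf K(s_1/s_2)/s_2\big].
$$

Let $N$ be the first integer with $S\ge(1+\varepsilon')s_2\log A/\mathbf K(s_1/s_2)$. As $\tau\uparrow1/2$, we have $s_2/\mathbf K(s_1/s_2)\to c(\kappa)$. Thus for $\tau$ near $1/2$, small $\varepsilon'>0$ and large $A$,

$$
S^\gamma\max_{[s_1,s_2]}|B|\le\frac1A,\qquad \frac{S^\gamma}{\Gamma(\gamma+1)}\le(1+\varepsilon/2)\,\Xi(A). \tag{S.1}
$$

*Step 2: a pointwise bound.* We have $|B|\le1$ on $\mathrm{Re}\,z\ge0$. The inversion integral along $\mathrm{Re}\,z=1/x$ therefore gives $|\eta(x)|\le Cx^\gamma$, so that

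$$
|\Lambda(w)|\le CS^\gamma e^{\tau|w|^2/2}.
$$

Choosing $\delta$ with $(2+\delta)\tau<1$ proves the last claim of the lemma.

*Step 3: first moments.* Condition on $U$. Let $\Sigma_w=\mathrm{var}(w|U)$ and $D=|\Sigma_w|^{-1/2}\in[1,\kappa^\gamma]$. For a unit vector $e$, put $\lambda_e=e^T\Sigma_w^{-1}e\in[1,\kappa]$. In polar coordinates,

$$
Eg(w)=\frac{D}{\Gamma(\gamma)}\,\mathrm{ave}_e\int_0^\infty g(\sqrt{2x}\,e)\exp(-\lambda_ex)\,x^{\gamma-1}dx, \tag{S.2}
$$

where the average is over the unit sphere. Since $\lambda_e-\tau\in[s_1,s_2]$, (S.1) gives

$$
E(\Lambda ww^T)=\frac{2DS^\gamma}{\Gamma(\gamma)}\,\mathrm{ave}_e\{ee^TH(\lambda_e-\tau)\}=O(1/A). \tag{S.3}
$$

Similarly,

$$
E\Lambda=\frac{DS^\gamma}{\Gamma(\gamma)}\,\mathrm{ave}_e\int_{\lambda_e-\tau}^\infty H(z)\,dz.
$$

The range $z\le s_2$ contributes $O(1/A)$. For $z>s_2$ we have $0\le B(z)\le\exp(-S/z)$, and $B(S\zeta)\to\exp(-1/\zeta)$ for each $\zeta>0$. Since $\int_0^\infty\exp(-1/\zeta)\zeta^{-\gamma-1}d\zeta=\Gamma(\gamma)$, dominated convergence yields

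$$
E\Lambda=D\{1+o(1)\}. \tag{S.4}
$$

*Step 4: second moments.* For $a>0$, Plancherel's identity on vertical lines gives

$$
\int_{\mathrm{Re}\,z>0}|H(z)|^2(\mathrm{Re}\,z)^a\,d^2z=\pi2^{-a}\Gamma(a+1)\int_0^\infty\eta(x)^2x^{-a-1}dx, \tag{S.5}
$$

where $d^2z$ is area measure. Put

$$
\zeta=\frac{z-s_2}{z+s_2},\qquad \xi=\frac{\mathrm{Re}\,z}{|z+s_2|^2}=\frac{1-|\zeta|^2}{4s_2}.
$$

Then $d^2z/|z+s_2|^2=d^2\zeta/|1-\zeta|^2$. Also $|(z-a_i)/(z+a_i)|^2\le1-4a_i\xi$, so $|B|^2\le\exp(-2S\xi)$.

The angular integral of $|1-\zeta|^{-2}$ is $2\pi/(1-|\zeta|^2)$. For $a=\gamma$, the left side of (S.5) is therefore at most

$$
\pi\int_0^\infty\exp(-2S\xi)\,\xi^{\gamma-1}d\xi=\pi\Gamma(\gamma)(2S)^{-\gamma}.
$$

Hence $\int\eta^2x^{-\gamma-1}dx\le S^{-\gamma}/\gamma$.

For $a=\gamma-1/4$, the angular integral is that of $C|1-\zeta|^{-3/2}$, which is $O(\xi^{-1/2})$. This gives $\int\eta^2x^{-\gamma-3/4}dx\le CS^{-\gamma-1/4}$.

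Now use (S.2) and the bound $(x+x^2)\exp\{-(1-2\tau)x\}\le Cx^{1/4}$ to obtain

$$
E\Lambda^2\le\frac{DS^\gamma}{\Gamma(\gamma+1)},\qquad E\{\Lambda^2(|w|^2+|w|^4)\}=O(S^{\gamma-1/4}). \tag{S.6}
$$

*Step 5: conclusion.* Let $\phi$ be the coefficient vector of $w$ in row $j$. In case (V), $Z=\Lambda$ and

$$
E(\psi|w,U)=\Lambda(\phi^Tw)^2,\qquad E(\psi^2|w,U)=\Lambda^2\{2\sigma_j^4+4\sigma_j^2(\phi^Tw)^2+(\phi^Tw)^4\}.
$$

In case (C), let $b$ be the coefficient vector in the regression of $y_l$ on $w$. Then

$$
E(\psi|w,U)=\frac{\Lambda(b^Tw)(\phi^Tw)}{\rho_-^2},\qquad E(Z|w,U)=\frac{\Lambda\{\rho^2+(b^Tw)^2\}}{\rho_-^2},
$$

$$
E(\psi^2|w,U)=\frac{\Lambda^2\{\rho^2+(b^Tw)^2\}\{\sigma_j^2+(\phi^Tw)^2\}}{\rho_-^4}.
$$

The first three claims follow from (S.1), (S.3), (S.4) and (S.6). ∎

To verify Remark 3, condition on the subsample and subtract the estimated mean. The first $j$ responses then have conditional mean $e$ with $|e|\le n^{-b}$. Their likelihood ratio against the centered law is one, plus a term linear in $Y$ of size $O(|e|)$, plus a remainder $O(|e|^2)$, in every $L^k$ with $k<\infty$.

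The variables $X$ and $Z$ are even in $Y$. By Hölder's inequality their first moments change by $O\{n^{-2b}(\log n)^C\}=o(n^{-r})$, and their second moments change by $o(1)$. Hence Lemma 2 persists for $A=n^r$, with a smaller $\delta$. The upper bounds below use the law of $Y$ only through Lemma 2, and the lower bounds use mean zero.

The next lemma produces a function that equals one at the origin and has a matching, reciprocally small, second moment.

**Lemma 3.** *For each large $A$ there is a signed measure $\mu$ on $[1,\kappa]$, with total mass one and total variation at most $A$, such that $\chi(w)=\int\exp\{-(\lambda-1)|w|^2/2\}\,d\mu(\lambda)$ satisfies*

$$
E\chi(w)^2\le\frac{1+o(1)}{\Xi(A)}\qquad\text{for }w\sim\mathcal N(0,I_d).
$$

*Proof.* In this proof $s_1=1/2$, $s_2=\kappa-1/2$, and

$$
S=c(\kappa)\log A=\frac{s_2\log A}{\mathbf K(s_1/s_2)}.
$$

*Step 1: duality.* Work in $L^2(\mathbb R^d,(2\pi)^{-\gamma}dw)$, and let $e_s(w)=\exp(-s|w|^2/2)$. Then $E\chi^2=\|\int e_{\lambda-1/2}\,d\mu\|^2$. As $\mu$ ranges over the admissible measures, these integrals form a weakly compact convex set. Let $g$ be its element of least norm. It is nonzero, being continuous with $g(0)=1$.

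Put $F_0(s)=\langle g,e_s\rangle/\|g\|^2$. Minimality gives $\int F_0(\lambda-1/2)\,d\mu\ge1$ for all admissible $\mu$. Place mass $(A+1)/2$ where $F_0$ is smallest on $[s_1,s_2]$, and mass $-(A-1)/2$ where it is largest. Then

$$
\min F_0-\frac{A-1}{2}(\max F_0-\min F_0)\ge1.
$$

Consequently the radial function $G=g/(\|g\|^2\min F_0)$ satisfies

$$
\|G\|\le\frac1{\|g\|},\qquad|\langle G,e_s\rangle-1|\le\frac2{A-1}\quad\text{for }s\in[s_1,s_2]. \tag{S.7}
$$

It suffices to prove $\|G\|^2\ge\{1-o(1)\}\Xi(A)$.

*Step 2: Fourier transform.* Write the unitary Fourier transform of $G$ as $m\{|\xi|^2/(2S)\}$. The transform of $e_s$ is $s^{-\gamma}e_{1/s}$. By Parseval's identity,

$$
\|G\|^2=\frac{S^\gamma}{\Gamma(\gamma)}\int_0^\infty m(t)^2t^{\gamma-1}dt,
$$

and, for $z>0$,

$$
F(z):=\int_0^\infty\{1-m(t)\}e^{-zt}t^{\gamma-1}dt=\Gamma(\gamma)z^{-\gamma}\{1-\langle G,e_{S/z}\rangle\}. \tag{S.8}
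$$

Suppose, for a contradiction, that $\int m^2t^{\gamma-1}dt\le c_1<1/\gamma$ along a sequence $A\to\infty$. Pass to a subsequence on which $m$ converges weakly in $L^2(t^{\gamma-1}dt)$ to some $m_\infty$. Then $F$ converges pointwise to the corresponding transform $F_\infty$.

*Step 3: the maximum principle.* The integral in (S.8) is analytic on $\mathrm{Re}\,z>0$. By the Cauchy-Schwarz inequality, $|F(1+z)|\le C$ for $\mathrm{Re}\,z\ge0$. By (S.7), $|F(1+z)|\le C/A$ on the interval

$$
[s_1',s_2']=[S/s_2-1,\ S/s_1-1].
$$

Let $V$ be the potential of Lemma 1 for this interval, and let $V_0$ be its value there. The function

$$
\log|F(1+z)/C|+(\log A)V(z)/V_0
$$

is subharmonic and bounded above in the slit half-plane, and is nonpositive at all finite boundary points. By the extended maximum principle it is nonpositive throughout.

For fixed $z>0$, Lemma 1 gives

$$
(\log A)\frac{V(z)}{V_0}\ge\frac{z\log A}{s_1'\,\mathbf K(s_1'/s_2')}\longrightarrow z.
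$$

Hence $|F_\infty(z)|\le Ce^{-z}$ for real $z>1$.

*Step 4: conclusion.* The part of the integral $F_\infty(z)$ over $t>1$ is also $O(e^{-z})$. So

$$
\int_0^1\{1-m_\infty(t)\}e^{z(1-t)}t^{\gamma-1}dt
$$

is an entire function of exponential type that is bounded on the positive axis and on $\mathrm{Re}\,z\le0$. By the Phragmén-Lindelöf theorem in the two remaining quadrants, it is bounded, and hence constant. It tends to zero as $z\to-\infty$, so it vanishes identically.

Thus $m_\infty=1$ almost everywhere on $(0,1)$, and $\int m_\infty^2t^{\gamma-1}dt\ge1/\gamma$. This contradicts the weak lower semicontinuity of the norm. ∎

We now convert $\chi$ into a family of mixtures with little Fisher information. Fix $r\in(0,1/2]$ and put

$$
T_n=n^{-r}(\log n)^{d/2},\qquad A_n=n^r(\log n)^{-2d},\qquad\varepsilon_n=(\log n)^{-d}.
$$

Then $T_nA_n=o(\varepsilon_n)$, $\varepsilon_n=o(1/\Xi_n)$ and $\Xi(A_n)\sim\Xi_n$. Let $\theta^\circ=\sigma_+^2-T_n$ in case (V), and $\theta^\circ=0$ in case (C).

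**Lemma 4.** *For large $n$ there are densities $p_t$ for $Y$, $|t|\le T_n$, with the following properties.*

(i) *The family is smooth in $t$, and its score $\ell_t$ satisfies, uniformly in $t$,*

$$
E_t\ell_t^2\le\frac{1+o(1)}{v\,\Xi_n},\qquad E_t\ell_t^4\le\frac{CA_n^2}{\Xi_n}.
$$

(ii) *Let $g$ be continuous with $|g|\le T_n$. The law of $n$ independent observations with density $f(u)p_{g(u)}(y)$ is a total variation limit of mixtures of sample laws that satisfy* (a)–(d) *and have target $\theta^\circ+g$.*

*Proof.* Let the variables after $y_j$ be independent standard normal, and omit them from the notation. Let $w$ have the density $n_\lambda$ of $\mathcal N(0,\lambda^{-1}I)$, where $\lambda\in[1,\kappa]$. In case (V), put $\tilde y=y_j$ and $\Omega_\theta=\theta$. In case (C), put

$$
\tilde y=(y_l,y_j)^T,\qquad \Omega_\theta=\begin{pmatrix}\rho_-^2&\theta\rho_-^2\\ \theta\rho_-^2&\sigma_+^2\end{pmatrix}.
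$$

Given $w$, let $\tilde y$ have the density $k_{\theta,\beta}$ of $\mathcal N(\beta w,\Omega_\theta)$. Here $\beta$ ranges over the cube $\mathcal B$ of matrices with entries in $[-M/2,M/2]$.

For $|\theta-\theta^\circ|\le T_n$ and large $n$, this Gaussian law satisfies (c) and (d), and its target equals $\theta$. The score $\dot\ell=\partial_\theta\log k_{\theta,\beta}$ depends on the data only through $\tilde y-\beta w$. It has $E\dot\ell^2=1/v+o(1)$ and $E\dot\ell^4\le C$.

With $\Omega'=\partial_\theta\Omega_\theta$, a constant matrix, the Gaussian heat equation gives

$$
|w|^2\,\partial_\theta k_{\theta,\beta}=\mathcal Hk_{\theta,\beta},\qquad\mathcal H=\frac12\sum_{a,b}\Omega'_{ab}\sum_{i=1}^d\frac{\partial^2}{\partial\beta_{ai}\,\partial\beta_{bi}}. \tag{S.9}
$$

Take $\mu$ and $\chi$ from Lemma 3 with $A=A_n$, and set $a(\lambda)=\frac12\lambda^{-\gamma}\mu((\lambda,\kappa])$. Then $|a|\le A_n$ and $|\chi|\le A_n$. Integrating the identity $e^{-x}-e^{-\lambda x}=x\int_1^\lambda e^{-sx}ds$ against $\mu$ gives

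$$
|w|^2\int_1^\kappa n_\lambda(w)a(\lambda)\,d\lambda=n_1(w)\{1-\chi(w)\}. \tag{S.10}
$$

Fix a smooth probability density $\omega$ supported in the interior of $\mathcal B$, and let $\mathcal U$ be the uniform law on $[1,\kappa]\times\mathcal B$. Define a measure for $(\lambda,\beta)$ by

$$
\Pi_t=(1-\varepsilon_n)\,\delta_1\otimes\omega+Q_t,\qquad Q_t=\varepsilon_n\,\mathcal U-(1-\varepsilon_n)\,t\,a(\lambda)\,(\mathcal H\omega)(\beta)\,d\lambda\,d\beta.
$$

The measure $Q_t$ has mass $\varepsilon_n$ because $\int\mathcal H\omega=0$. It is nonnegative because $T_nA_n=o(\varepsilon_n)$. So $\Pi_t$ is a probability measure. Put

$$
p_t=\int n_\lambda\, k_{\theta^\circ+t,\beta}\,d\Pi_t.
$$

Differentiate in $t$, integrate by parts in $\beta$, and apply (S.9) and (S.10). The movement of the prior cancels the fraction $1-\chi$ of the main term, leaving

$$
\partial_tp_t=(1-\varepsilon_n)\,\chi\,n_1\int\partial_\theta k_{\theta^\circ+t,\beta}\;\omega(\beta)\,d\beta+\int n_\lambda\,\partial_\theta k_{\theta^\circ+t,\beta}\,dQ_t.
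$$

Thus $\ell_t=E(\tilde\chi\,\dot\ell\,|\,w,\tilde y)$, where $\tilde\chi=\chi(w)$ if $(\lambda,\beta)$ is drawn from the first part of $\Pi_t$, and $\tilde\chi=1$ otherwise. The variables $\tilde\chi$ and $\dot\ell$ are independent. With $J=\int\chi^2n_1$, Jensen's inequality gives

$$
E_t\ell_t^2\le(J+\varepsilon_n)\{1/v+o(1)\},\qquad E_t\ell_t^4\le C(A_n^2J+\varepsilon_n).
$$

Lemma 3 now proves (i).

For (ii), keep $n$ fixed and partition $[0,1]^q$ into small cubes. Independently on each cube, draw a constant value of $(\lambda,\beta)$ from $\Pi_{g(u')}$, where $u'$ is the center of the cube. Use the target $\theta^\circ+g(u)$. Every realization satisfies (a)–(d).

As the mesh tends to zero, the probability that two of the $U_i$ share a cube tends to zero. When none do, the $Y_i$ are conditionally independent under the mixture. Since $t\mapsto\Pi_t$ is continuous in total variation, their conditional laws approach $p_{g(U_i)}$ uniformly. ∎

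**Lemma 5.** *Let $g_n$ be continuous with $|g_n|\le T_n$, and suppose that $\theta^\circ\pm g_n$ belong to the smoothness class of the target. If*

$$
\limsup_{n\to\infty}\frac{nEg_n(U)^2}{v\,\Xi_n}<z_\alpha^2,
$$

*then $R_n\ge g_n(u_0)$ for all large $n$.*

*Proof.* Choose $\varsigma<z_\alpha$ with $\varsigma^2$ larger than the upper limit. For $s\in[-1,1]$, sample from $f(u)p_{sg_n(u)}(y)$. The score in $s$ is

$$
\Delta_s=\sum_{i=1}^ng_n(U_i)\,\ell_{sg_n(U_i)}(Y_i).
$$

It is centered, and by Lemma 4(i) its variance is at most $\varsigma^2$ for large $n$. The fourth moments of its summands add up to $O(T_n^2A_n^2)=o(1)$. By Lyapunov's theorem and uniform integrability, $\Delta_s$ can be coupled to a centered normal variable of variance at most $\varsigma^2$ with $L^1$ error $o(1)$, uniformly in $s$.

Let $G(s)$ be the probability of an event $\mathcal E$, and let $\Phi$ be the standard normal distribution function. Among events of a given probability, an upper tail maximizes the integral of a normal variable. Hence

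$$
G'(s)=E(\Delta_s1_{\mathcal E})\le\varsigma\,\Phi'[\Phi^{-1}\{G(s)\}]+o(1).
$$

While $G\in[\alpha,1-\alpha]$, the derivative of $\Phi^{-1}(G)$ is therefore at most $\varsigma+o(1)<z_\alpha$. For large $n$ it is then impossible to have both $G(-1)\le\alpha$ and $G(1)\ge1-\alpha$.

Suppose some $\tilde\theta$ attained a half-length below $g_n(u_0)$. Its error bounds pass to mixtures and to their total variation limits. By Lemma 4(ii), the event $\{\tilde\theta>\theta^\circ\}$ would satisfy both inequalities, a contradiction. ∎

### S2. Proof of Theorem 1

*Lower bound.* Let $h=(1-\varepsilon)h_n$ and $g_n(u)=L(h^2-|u-u_0|^2)_+$. The functions $\theta^\circ\pm g_n$ are in the class, with $\theta_1=0$. Also $|g_n|\le T_n$ for large $n$, and

$$
nEg_n(U)^2\sim nL^2h^{4+q}f(u_0)k_q=(1-\varepsilon)^{4+q}z_\alpha^2\,v\,\Xi_n.
$$

Lemma 5 gives $R_n\ge(1-\varepsilon)^2Lh_n^2$ for large $n$.

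*Upper bound.* Take $h=h_n$ and apply Lemma 2 with $A=n^r$, so that $1/A=o(h^2)$. Put

$$
b(t)=f(u_0+ht)\,E(Z|U=u_0+ht),\qquad Q(c)=\int W_c^2\,b\,dt,\qquad F(c)=\int W_c\,t\,b\,dt.
$$

On bounded sets, $f(u_0)-o(1)\le b\le C$. The function $Q$ is convex with gradient $2F$, and $\int W_c^2\,dt\to\infty$ as $|c|\to\infty$. For large $C_0$, therefore, $F$ has a zero in $|c|<C_0$. Since $\int W_c^2\,dt$ is convex and even in $c$, it is smallest at $c=0$, and

$$
Q(c)\ge f(u_0)k_q-o(1)\qquad\text{for }|c|\le C_0. \tag{S.11}
$$

The functions $W_c(t)tZ$ are Lipschitz in $c$. Their envelope and Lipschitz constant are at most $C|Z|1(|t|\le C)$, whose $L^2$ norm is at most $h^{q/2}(\log n)^C$. For such a finite-dimensional class, the expected supremum of the empirical process is bounded by a constant times this norm (van der Vaart (1998), Example 19.7 and Corollary 19.35). Thus

$$
\sup_{|c|\le C_0}\Big|\frac1{n_1h^q}\sum_{i\le n_1}W_c(t_i)t_iZ_i-F(c)\Big|=O_P\{h^2(\log n)^C\}.
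$$

Hence $|F(\hat c)|\le h^{3/2}$ with probability tending to one. Condition on a first subsample for which this holds, and write $W=W_{\hat c}$ and $Q=Q(\hat c)$.

The pointwise identity $W(t)(1+\hat c^Tt)=W(t)^2+|W(t)||t|^2$ gives

$$
\int Wb\,dt=Q+\int|W||t|^2b\,dt+o(1). \tag{S.12}
$$

In particular, by Chebyshev's inequality the denominator of (2.4) is positive with probability tending to one. Let $x=(1+\varepsilon)Lh^2$. When the denominator is positive, $\hat\theta(u_0)-\theta(u_0)>x$ if and only if

$$
\Delta:=\frac1{(n-n_1)h^q}\sum_{i>n_1}W(t_i)\big[X_i-\{\theta(u_0)+x\}Z_i\big]>0.
$$

By Lemma 2, the smoothness assumption and (S.12),

$$
E\Delta\le hM|F(\hat c)|+Lh^2\int|W||t|^2b\,dt-x\int Wb\,dt+O(1/A)\le-(1+\varepsilon)Lh^2Q+o(h^2).
$$

On the support of $W$, the bracket in $\Delta$ equals $\psi_i+O(h)Z_i$. Lemma 2 therefore gives

$$
\mathrm{var}(\Delta)\le\{1+\varepsilon+o(1)\}\frac{v\,\Xi_nQ}{nh^q}.
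$$

The sum $\Delta/h^2$ satisfies Lyapunov's condition, because the moments of order $2+\delta$ grow like a power of $\log n$ and $nh^q$ grows like a power of $n$. By (S.11) and the definition of $h_n$,

$$
P(\Delta>0)\le\Phi\{-(1+\varepsilon)^{1/2}z_\alpha\}+o(1).
$$

The leading term is strictly below $\alpha$, and all discarded events have probability $o(1)$. The other tail is treated in the same way. So $R_n\le(1+\varepsilon)Lh_n^2$ for large $n$. ∎

### S3. Proof of Theorem 2

*Lower bound.* We may truncate any estimator to the range of $\theta$, which makes the loss bounded. By Lemma 4(ii) with constant $g$, its maximal risk is at least its maximal risk for estimating $\theta^\circ+t$ from $n$ observations with density $f(u)p_t(y)$, $|t|\le T_n$.

Give $t$ the prior density $T_n^{-1}\cos^2\{\pi t/(2T_n)\}$ on $[-T_n,T_n]$. Its Fisher information is $\pi^2/T_n^2=o(n/\Xi_n)$. By the van Trees inequality (Gill and Levit (1995)) and Lemma 4(i), the Bayes risk is at least

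$$
\Big(n\sup_tE_t\ell_t^2+\frac{\pi^2}{T_n^2}\Big)^{-1}\ge\{1-o(1)\}\frac{v\,\Xi_n}{n}.
$$

*Upper bound.* Apply Lemma 2 with $A=n^{1/2}$, and let $\bar b=EZ\ge1-o(1)$. Before truncation, $\hat\theta-\theta=\bar\psi/\bar Z$, where $\bar\psi$ and $\bar Z$ are sample means. We have

$$
E\bar\psi^2\le(1+\varepsilon)\frac{v\,\Xi_n\,\bar b}{n}+O(1/n).
$$

By the Marcinkiewicz-Zygmund and Markov inequalities,

$$
P\{\bar Z<(1-\varepsilon)\bar b\}\le n^{-1-\delta/2}(\log n)^C=o(1/n).
$$

The truncated estimator thus has risk at most $\{(1+\varepsilon)(1-\varepsilon)^{-2}+o(1)\}\,v\,\Xi_n/n$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### S4. Proof of Theorem 3

Take $r=s/(2s+q)$ and $h=(\Xi_n/n)^{1/(2s+q)}$.

*Lower bound.* Let $g_n(u)=c_0h^sg_0\{(u-u_0)/h\}$, where $g_0$ is smooth and compactly supported with $g_0(0)=1$. Then $nEg_n(U)^2\le Cc_0^2\,\Xi_n$. For small $c_0>0$, all conditions of Lemma 5 hold, so $R_n\ge c_0h^s$.

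*Upper bound.* Apply Lemma 2 with $A=n^r$. Let $e(t)$ be the vector of monomials of degree less than $s$, with first entry one. Estimate $\theta(u_0)$ by the first entry of the solution $\vartheta$ of

$$
\frac1{nh^q}\sum_{i:\,|t_i|\le1}e(t_i)\{X_i-Z_i\,e(t_i)^T\vartheta\}=0.
$$

The matrix of this linear system is $\int_{|t|\le1}ee^Tb\,dt+o_P(1)$, with $b$ as in S2. Its inverse is bounded with probability tending to one.

Evaluate the left side at the rescaled Taylor coefficients of $\theta$ at $u_0$. By Lemma 2, it has mean $O(h^s+1/A)=O(h^s)$ and variance $O\{\Xi_n/(nh^q)\}=O(h^{2s})$. Chebyshev's inequality gives $R_n\le Ch^s$. ∎
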